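# THE RANDOMIZED COMPLEXITY OF CONTINUATION AND DIRECT SEARCH ON IMPLICITLY DEFINED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a manifold be defined by $N$ smooth, uniformly well conditioned black box equations, with $N$ large. We prove that following such a curve for a length $\ell\ge C\log N$ takes $\Theta(N\ell/\log N)$ evaluations in the worst case, even for randomized algorithms. Supplying $c\ell$ products with the transposed Jacobian does not lower this order, while $C\ell$ of them lower it to $O(\ell)$. Supplying $J$ exact Jacobians, where $\ell\ge C(J+1)$, makes the order $\ell\min\{e^{\Theta(\ell/(J+1))},N/\log N\}$. For $\varepsilon\le 1/(C\log N)$, finding an $\varepsilon$-stationary point on a manifold of any dimension $K\ge1$ takes $\Omega(N/(\varepsilon\log N))$ constraint evaluations, even for a known linear objective. This is sharp when $K/\varepsilon\le N^{1-\theta}$ for a fixed $\theta>0$. The main step shows that an orthogonal linear system of order $n$ can need $\Omega(n)$ matrix-vector products even when products are available along a homotopy to the identity of length $O(\log n)$.

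**Key words:** Direct search methods, numerical continuation, evaluation complexity, randomized algorithms, transpose-free methods

**AMS subject classifications:** 90C56, 65H20, 68Q17

## 1 Introduction

We study the cost of solving

$$\min_{x\in\mathbb R^{N+K}} f(x)\qquad\text{subject to}\qquad g(x)=0,\tag{1.1}$$

where $g:\mathbb R^{N+K}\to\mathbb R^N$ is a black box. The feasible set $\mathcal M=g^{-1}(0)$ will be a manifold of dimension $K\ge1$.

The pattern search method of Lewis and Torczon [11] treats (1.1) in all $N+K$ variables. Dreisigmeyer [6] proposed moving along $\mathcal M$ by the simplicial continuation method of Allgower and Schmidt [2], so that the size of the search is governed by $K$. When tangent spaces and a retraction are supplied, this reduction is now understood [10], and $O(K/\varepsilon^2)$ values of $f$ give an $\varepsilon$-stationary point [14]. For a black box $g$, however, staying on $\mathcal M$ has its own cost.

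A difference Jacobian takes $N+K$ evaluations. Quasi-Newton continuation [1, 7] and Jacobian-free Newton–Krylov methods [9] try to avoid this expense, and recent methods replace the Jacobian by a few random directional differences [12, 18]. We ask whether any method, randomized or not, can follow $\mathcal M$ at a cost independent of $N$.

We use the following quantitative form of the assumptions in [6]. Norms are Euclidean or operator norms.

**AS1:** $f$ and $g$ are $\mathcal C^2$, $\mathcal M$ is compact, and a point $x_0\in\mathcal M$ is given together with $\nabla g(x_0)$.

**AS2:** Within distance 1 of $\mathcal M$, the $N$ singular values of $\nabla g$ lie in $[1/2,2]$, and $\|\nabla^2g\|\le1$.

**AS3:** On the same set $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$. Also $f(x_0)-\min_{\mathcal M}f\le1$.

An algorithm may make three kinds of *calls*, at any points it likes.

- An *evaluation* returns $g(x)$.
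- An *adjoint call* also returns $\nabla g(x)^T\lambda$ for a chosen $\lambda$.
- A *Jacobian call* returns $g(x)$ and $\nabla g(x)$.

In the lower bounds an evaluation may also return $\nabla g(x)v$ for a chosen $v$. Arithmetic is exact and free. The vertex labels of a simplicial method are computed from evaluations, so those methods are covered.

When $K=1$, an algorithm *traces length $\ell$* if it outputs finitely many points, each within distance 1 of $\mathcal M$, and every point of $\mathcal M$ at arc length at most $\ell$ from $x_0$ is within distance 1 of one of them. An *$\varepsilon$-solution* of (1.1) is a point within distance $\varepsilon$ of a point of $\mathcal M$ where the tangential part of $\nabla f$ has norm at most $\varepsilon$. Throughout, $c$ and $C$ are suitably small and suitably large positive absolute constants.

**Theorem 1.1 (Continuation)** *Let $K=1$, $N\ge C$, $J\ge0$ and $\ell\ge C(J+1)$. Consider the maps $g$ that satisfy AS1 and AS2.*

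*(a) Suppose a randomized algorithm makes at most $J$ Jacobian calls, at most $c\ell$ adjoint calls, and at most*
$$c\,\ell\min\{e^{c\ell/(J+1)},\,N/\log N\}$$
*evaluations. Then for some $g$ it traces length $\ell$ with probability at most $e^{-cN}$.*

*(b) A deterministic algorithm traces length $\ell$ with at most $J$ Jacobian calls, no adjoint calls, and at most $C\ell\min\{e^{C\ell/(J+1)},N/\log N\}$ evaluations.*

*(c) A deterministic algorithm traces length $\ell$ with no Jacobian calls, at most $C\ell$ adjoint calls, and at most $C\ell$ evaluations.*

**Theorem 1.2 (Optimization)** *Let $K\ge1$ and $N\ge C$. Consider the problems that satisfy AS1–AS3.*

*(a) Let $J\ge 0$ and $0<\varepsilon\le1/(C(J+1))$. Suppose a randomized algorithm makes at most $J$ Jacobian calls, at most $c/\varepsilon$ adjoint calls, and at most*
$$\frac c\varepsilon\min\{e^{c/(\varepsilon(J+1))},\,N/\log N\}$$
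*evaluations. Then on some problem it finds an $\varepsilon$-solution with probability at most $e^{-cN}$. This holds with $f$ linear and known in advance, and with $\mathcal M$ diffeomorphic to a sphere.*

*(b) For $0<\varepsilon\le1$, a deterministic algorithm finds an $\varepsilon$-solution from at most $CK/\varepsilon^2$ values of $f$ and*
$$C\left(\frac K{\varepsilon^2}+\frac N{\varepsilon\log(2+N\varepsilon/K)}\right)$$
*values of $g$, all taken within distance $\varepsilon$ of $\mathcal M$.*

So the reduction to dimension $K$ is possible for the objective and impossible for the constraints. For fixed $\theta>0$ and $KN^{\theta-1}\le\varepsilon\le1/(C\log N)$, the randomized derivative-free complexity of (1.1) has the exact order $N/(\varepsilon\log N)$.

Our contribution is the lower bounds. The upper bounds are assembled from classical ingredients to show sharpness.

The closest earlier result is due to Dereziński, Epperly and Meyer [4, Theorem 1.2]. They show that a randomized algorithm needs $n/2$ products to solve one orthogonal system of order $n$ without the transpose. This does not bound the cost of continuation, where each Jacobian is joined to a known one by a slowly varying path, and the whole path can be queried. Section 2 shows that a path of length $\tau$ lets us solve such a system to constant accuracy with $e^{O(\tau)}$ products in any dimension. We prove that this exponential growth is unavoidable until it reaches the dimension.

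For a path of matrices $Q(t)$, let a *product* return $Q(t)v$ and $Q'(t)v$, and let a *transposed product* return $Q(t)^Tv$, for chosen $t$ and $v$.

**Theorem 1.3 (Linear systems)** *There is an absolute $c_0>0$ with the following property. Let $m\ge1$ and $2^m\le c_0d$. Then there are $\tau\le Cm$ and a random smooth path $Q:[0,\tau]\to O(2d)$, constant near both ends, with $Q(0)=I$ and $\|Q'\|,\|Q''\|\le1$, for which the following holds.*

*Let $u$ be uniform on the unit sphere of $\mathbb R^d\times\{0\}$ and independent of $Q$. Suppose a randomized algorithm prepares with at most $c_0d$ products and transposed products, is then shown $b=Q(\tau)u$, and makes fewer than $2^m$ further products, none transposed. Then its output is within $1/2$ of $u$ with probability at most $e^{-c_0d}$.*

The usual reduction of randomized algorithms to block Krylov methods [3] needs the number of products to be at most about the square root of the dimension, so it does not reach this range. We start instead from the hidden Haar principle of [4]. The new part is an estimate for triangular operators, modeled on the ping-pong argument for free groups, in which errors do not accumulate along the path. To add up the costs of many systems we hide $\mathcal M$ in a tube, an idea that goes back to Hirsch, Papadimitriou and Vavasis [8].

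Section 2 gives the algorithm and the upper bounds. Section 3 constructs the path $Q$, and section 4 proves Theorem 1.3. The remaining lower bounds are derived in section 5, and section 6 is a discussion.

## 2 The continuation algorithm

Write $A(x)=\nabla g(x)$. We need two consequences of AS2.

First, if $x$ is within $1/2$ of $\mathcal M$ and $\|g(x)\|\le1/4$, then
$$\operatorname{dist}(x,\mathcal M)\le2\|g(x)\|.\tag{2.1}$$
To see this, follow $\dot y=-A(y)^+g(x)$ from $y=x$ for unit time.

Second, let $T$ have $K$ orthonormal columns, and let $P_x$ be the orthogonal projection onto $\ker A(x)$. Since $TT^T$ and $P_x$ have equal rank,
$$\|TT^T-P_x\|=\|(I-P_x)T\|\le2\|A(x)T\|.\tag{2.2}$$

Our method is a predictor-corrector scheme. It updates an approximate right inverse $B$ by the iteration of Schulz [13], as in Ulm's method [15]. It recomputes the Jacobian only occasionally, as lazy methods do [5].

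**Algorithm 2.1** *(Parameters: a step $0<h\le1/100$ and an integer $s\ge1$.)*

**Step 0:** Let $x=x_0$ and $B=A(x_0)^+$, and let $T$ be an orthonormal basis of $\ker A(x_0)$.

**Step 1:** Choose a unit vector $v\in\mathbb R^K$. Let $y=x+hTv$ and $x_+=y-Bg(y)$.

**Step 2:** Let $T_1=T-BA(x_+)T$. Set $x\leftarrow x_+$ and $T\leftarrow T_1(T_1^TT_1)^{-1/2}$.

**Step 3:** A *leg* consists of $\lfloor1/(40h)\rfloor$ passes through Steps 1 and 2. At the end of every $s$-th leg, *reset* $B\leftarrow A(x)^+$. At the end of any other leg, set
$$B\leftarrow(I-TT^T)\,B\,(2I-A(x)B).\tag{2.3}$$
Go to Step 1.

The matrix (2.3) is never formed. It is applied to a vector recursively, by two applications of the previous $B$ and one product with $A$ at the stored point.

**Lemma 2.2** *Algorithm 2.1 can be run with $O(K2^s)$ evaluations per pass, and either one Jacobian call or $N+K$ evaluations per reset, in such a way that always*
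$$\|g(x)\|\le h^2,\qquad\|A(x)T\|\le h,\qquad\|x_+-x-hTv\|\le10h^2.\tag{2.4}$$
*All calls are made within $2h$ of $\mathcal M$.*

PROOF. Assume first that products with $A$ are exact. We prove (2.4) by induction, together with the bounds $\|B\|\le4$ and $\|I-A(x)B\|\le1/8$ at the start of each leg. By (2.1), the points involved stay where AS2 holds.

A pass moves at most $1.1h$, so a leg moves at most $1/32$. Hence $\|I-AB\|\le1/4$ throughout the leg. Taylor's theorem gives $\|g(y)\|\le2.5h^2$. Therefore $\|x_+-y\|\le10h^2$ and
$$\|g(x_+)\|\le\tfrac14(2.5h^2)+50h^4\le0.7h^2.$$
Next, $\|A(x_+)T\|\le2.1h$, so $\|T_1-T\|\le8.4h$ and $\|A(x_+)T_1\|\le2.1h/4$. After orthonormalization the last bound becomes $0.6h$.

At the end of a leg put $B_1=B(2I-AB)$. Then $\|B_1\|\le5$ and $I-AB_1=(I-AB)^2$. The matrix $B_2=(I-TT^T)B_1$ satisfies $\|I-AB_2\|\le1/16+5h\le1/8$. By (2.2),
$$\|B_2\|\le\|(I-P_x)B_1\|+10h\le2\|AB_1\|+10h\le4.$$
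A reset gives both bounds too, even from a Jacobian with error $1/40$. This completes the induction.

After $i$ updates (2.3), applying $B$ takes $2^i-1$ products. A pass applies $B$ to $K+1$ vectors, which gives the stated cost.

Finally, replace each product by a forward difference with an increment of length $\eta$. Its error is at most $\eta/2$ times the norm of the vector. Keep $B$ as the exact linear map defined by the stored data. By induction on the recursion, the computed value of $Bw$ has error at most $C^s\eta\|w\|$, provided $C^s\eta\le1$. For $\eta$ small enough in terms of $N,K,h,s$, these errors fit within the slack above. (For the third bound in (2.4), note that the estimates actually give $\|B\|\le3$.) □

PROOF OF THEOREM 1.1(b) AND (c). Take $h=1/100$. Run the algorithm once with $v=1$ and once with $v=-1$ at every pass, and output the iterates.

By AS2 the curve $\mathcal M$ has curvature at most 2. Within distance $1/10$ of $p\in\mathcal M$, projection to the tangent line at $p$ is injective on $\mathcal M$. Indeed, the difference $w$ of two such points satisfies $\|A(p)w\|\le\|w\|/10$, so it cannot be a nonzero normal vector. It follows from (2.1), (2.2) and (2.4) that the points of $\mathcal M$ nearest the iterates advance along the curve by between $h/2$ and $2h$ per pass. Thus $n=O(\ell)$ legs suffice.

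The choice $s=\lceil\frac12\log_2N\rceil$ costs $O(\ell\sqrt N+N\ell/\log N)$ evaluations. The choice $s=\lfloor n/(J+1)\rfloor+1$ makes at most $J$ resets, for which we use Jacobian calls, and costs $O(\ell2^s)$ evaluations. This proves (b).

For (c), start every leg with
$$B=\tfrac14A^T\sum_{i=0}^{32}\left(I-\tfrac14AA^T\right)^i.$$
Then $\|B\|\le2$ and $\|I-AB\|\le(15/16)^{33}\le1/8$, and applying $B$ takes $O(1)$ calls. □

PROOF OF THEOREM 1.2(b). Take $h=\varepsilon/100$. Before each pass, use $K+1$ values of $f$ to find $w$ with $\|w-T^T\nabla f(x)\|\le h$. If $\|w\|\le20h$, stop. Otherwise let $v=-w/\|w\|$. Then
$$f(x_+)\le f(x)-19h^2+\tfrac12h^2+10h^2\le f(x)-8h^2.$$
By (2.1), $f(x)\ge\min_{\mathcal M}f-2h^2$. So there are $O(\varepsilon^{-2})$ passes and $O(\varepsilon^{-1})$ legs.

At termination let $p\in\mathcal M$ be nearest to $x$. Then $\|x-p\|\le2h^2$ and $\|A(p)T\|\le2h$. By (2.2), $\|P_p\nabla f(p)\|\le21h+2h^2+4h\le\varepsilon$.

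The number of values of $g$ is $O(K2^s/\varepsilon^2+(N+K)/(s\varepsilon))$. Take $s=\lceil\frac12\log_2(2+N\varepsilon/K)\rceil$. □

## 3 A random path of orthogonal matrices

Let $L=2m+3$. For $1\le j\le L$ and $r=1,2,3$, let $U_{jr}$ be independent Haar distributed matrices in $O(d)$. We call these matrices and their inverses *letters*, and call $j$ their *level*. The inverse of a letter $\sigma$ is written $\bar\sigma$. Put $U_{0r}=I$ and
$$P_j=U_{j3}U_{j2}U_{j1},\qquad R_j=U_{j3}^{-1}U_{j2}^{-1}U_{j1}^{-1},\qquad W_j=R_jP_j.$$
Note that $R_j$ is not the inverse of $P_j$.

For $X,Y,Z\in O(d)$, the matrices
$$\begin{pmatrix}\cos\phi\;X&-\sin\phi\;Z^{-1}Y\\ \sin\phi\;ZX&\cos\phi\;Y\end{pmatrix},\qquad0\le\phi\le\pi/2,$$
are orthogonal. Follow this path, and then rotate the two block rows through a quarter turn with scalar coefficients. This joins $\operatorname{diag}(X,Y)$ to $\operatorname{diag}(ZX,Z^{-1}Y)$, and is the homotopy in Whitehead's lemma. We call it the *move* $Z$. Writing block diagonal matrices as pairs, nine moves give

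$$
\begin{aligned}
(I,W_{j-1})&\xrightarrow{U_{j1},\,U_{j2},\,U_{j3}}(P_j,R_jW_{j-1})\xrightarrow{R_j}(W_j,W_{j-1})\xrightarrow{R_{j-1}}(R_{j-1}W_j,P_{j-1})\\
&\xrightarrow{U_{j-1,3},\,U_{j-1,2},\,U_{j-1,1}}(W_j,I)\xrightarrow{W_j^{-1}}(I,W_j).
\end{aligned}\tag{3.1}
$$

The path $Q$ consists of (3.1) for $j=1,\dots,L-1$, followed by the move $U_{L1}$. Each quarter turn is run with a fixed smooth time profile, constant near its ends and slow enough that $\|Q'\|,\|Q''\|\le1$. Then $\tau\le Cm$ and
$$Q(\tau)=\operatorname{diag}(U_{L1},\,U_{L1}^{-1}W_{L-1}).$$
Regard $u$ and $b$ as vectors in $\mathbb R^d$. Then $b$ is uniform on the sphere and independent of the letters, and the task is to find $u=U_{L1}^{-1}b$.

**Definition 3.1 (Words and rounds)** *The words are the products $R_{j'}W_j$ with $0\le j,j'\le L$ and $|j-j'|=1$, where factors of level 0 are omitted. In a round, the algorithm chooses a vector and a word. The letters are applied from right to left, and every intermediate result is shown.*

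A word has at most nine letters, all distinct, and no letter is next to its inverse. In each move of (3.1), both $X$ and $ZX$ are right-hand segments of a single word, and so are $Y$ and $Z^{-1}Y$. A product can therefore be computed from two rounds. A transposed product takes at most 36 applications of letters, starting from two chosen vectors.

We may thus fix the algorithm's random choices and strengthen it as follows. During the preparation it sees all these applications of letters. After seeing $b$ it plays fewer than $2^{m+1}$ rounds.

The motivation is this. In a round, an inverse letter of level $j\ge2$ acts only after one of $P_{j-1},P_j,P_{j+1}$. To steer its input, the algorithm must first invert three letters of level at least $j-1$, one after another. The time needed should therefore grow geometrically with the level. We have to prove this against arbitrary linear combinations of a positive fraction of $d$ known vectors.

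For a letter $\sigma$, let $\mathcal D_\sigma$ be the span of the inputs of $\sigma$ and the outputs of $\bar\sigma$ so far. Given all that has been shown, the $U_{jr}$ are independent, and each is uniform among the orthogonal matrices consistent with the data. This is the hidden Haar principle [4, Theorem 3.1]. The two-sided form used here follows by induction. A Haar isometry, conditioned on the image or preimage of a fixed unit vector, is Haar between the orthogonal complements.

We keep a *list* of unit vectors, each with a *type*.

1. When the algorithm chooses a vector outside the span of the list, append its normalized component orthogonal to that span, with type $0$.
2. When $b$ is shown, append it with type $*$.
3. When $\sigma$ is applied to $y\notin\mathcal D_\sigma$, let $e'$ be the normalized component of $y$ orthogonal to $\mathcal D_\sigma$. Append $e=\sigma e'$ with type $\sigma$, and call $e'$ the *source* of $e$.

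In the third case $e$ is conditionally uniform on the unit sphere of $\mathcal D_{\bar\sigma}^\perp$. By induction, every vector shown and every source lies in the span of the list when it arises. Moreover, at all times,

$$\text{the sources of the vectors of type }\sigma\text{ and the vectors of type }\bar\sigma\text{ together form an orthonormal basis of }\mathcal D_\sigma.\tag{3.2}$$

The final list has at most $\nu=\lfloor61c_0d\rfloor$ entries. We take $c_0$ small enough that $\nu\le d/2$.

**Lemma 3.2** *Let $0<\delta\le1/2$. The Gram matrix $G$ of the list satisfies $\|G-I\|\le\delta$, except with probability at most $2\cdot9^\nu e^{-\delta^2d/128}$.*

PROOF. Pad the list to $e_1,\dots,e_\nu$ with unit vectors orthogonal to their predecessors. Given the past, each $e_i$ is either orthogonal to its predecessors or uniform on the sphere of a subspace of dimension at least $d/2$.

Fix a unit vector $x\in\mathbb R^\nu$, and let $s_n=\sum_{i\le n}x_ie_i$. Then
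$$Z_n=\|s_n\|^2-\sum_{i\le n}x_i^2=2\sum_{i\le n}x_i\langle e_i,s_{i-1}\rangle$$
is a martingale. Stop it when $|Z_n|$ first exceeds $\delta/2$. Before then $\|s_n\|^2\le2$.

A uniform unit vector $e$ in dimension $D$ satisfies $\mathbb E\exp\langle e,v\rangle\le\exp(\|v\|^2/(2D))$. Hence the stopped martingale satisfies $\mathbb Ee^{\lambda Z}\le e^{8\lambda^2/d}$, and
$$\mathbb P\big(|x^T(G-I)x|>\delta/2\big)\le2e^{-\delta^2d/128}.$$
The sphere of $\mathbb R^\nu$ has a $1/4$-net of at most $9^\nu$ points, and $\|G-I\|$ is at most twice the maximum of $|x^T(G-I)x|$ on this net [16, Chapter 4]. A union bound finishes the proof. □

## 4 The delay estimate

Fix a complete run with $\|G-I\|\le\delta\le1/2$. The argument is now deterministic until the end of the section.

The list is a basis of its span $V$. For a type or a set of types $\Lambda$, let $\Pi_\Lambda$ be the corresponding coordinate projection in this basis. Then $\|\Pi_\Lambda\|\le2$. If $v=\sum x_ie_i$ is orthogonal to all list vectors of type $\kappa$, then $(Gx)_i=0$ at those indices. This gives $\|\Pi_\kappa v\|\le2\delta\|v\|$.

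For $n\ge1$, let $V_n$ be the span of the list after round $n$, with $V_n=V$ beyond the last round. Let $V_0$ be the span just after $b$ is appended. For every $n<0$, let $V_n$ be the span at the end of the preparation.

**Definition 4.1 (Delay)** *An operator $E$ on $V$ has delay $p$ if $EV_n\subset V_{n-p}$ for all $n\in\mathbb Z$. It is causal if it has delay 0.*

Delays add under composition, and the $\Pi_\Lambda$ are causal. If $E$ is causal and $\|E\|\le1/2$, the Neumann series shows that $(I-E)^{-1}$ is causal, with norm at most 2.

Let $S_\sigma=\sigma^{-1}\Pi_\sigma$. This operator sends each list vector of type $\sigma$ to its source and annihilates the others. It is causal, and by (3.2),
$$\|S_\sigma\|\le2,\qquad\|\Pi_{\bar\sigma}S_\sigma\|\le4\delta.\tag{4.1}$$
Suppose $\sigma$ is applied to $y$ in round $n$, with output $y'$. By (3.2) there are $\alpha,\beta\in V_n$ with
$$y=S_\sigma\alpha+\beta,\qquad y'=\alpha+S_{\bar\sigma}\beta,\qquad\alpha=\Pi_\sigma\alpha,\qquad\beta=\Pi_{\bar\sigma}\beta.\tag{4.2}$$

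We will work with classes of vectors, each vector attached to a round. For vectors of round $n$, the relation $v\equiv_pw$ means $v-w\in V_{n-p}$. Causal operators preserve this relation.

In this section $O(\eta)$ denotes a causal operator of norm at most $C\eta$ that is *the same for all vectors of the class*. It may depend on the whole run. A class is *$(\kappa,p,\eta)$-pure* if its vectors satisfy
$$(I-\Pi_\kappa)y\equiv_pO(\eta)y.$$

**Lemma 4.2** *Let $\eta\ge\delta$ be sufficiently small. Suppose a class of inputs of $\sigma$ satisfies $\Pi_{\bar\sigma}y\equiv_pO(\eta)y$. Then $\beta\equiv_pO(\eta)y'$ in (4.2), and the outputs are $(\sigma,p,\eta)$-pure. The hypothesis holds whenever the inputs are $(\kappa,p,\eta)$-pure with $\kappa\ne\bar\sigma$.*

PROOF. By (4.2), $\beta=\Pi_{\bar\sigma}y-\Pi_{\bar\sigma}S_\sigma\alpha$. Also, both $\alpha$ and $y$ have the form $O(1)y'+O(1)\beta$. The hypothesis and (4.1) give
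$$\beta\equiv_pO(\eta)y'+O(\eta)\beta.$$
Solving for $\beta$ proves the first claim. The second follows from $(I-\Pi_\sigma)y'=(I-\Pi_\sigma)S_{\bar\sigma}\beta$. For the last, use $\Pi_{\bar\sigma}=\Pi_{\bar\sigma}(I-\Pi_\kappa)$. □

Let $H(j,p,\eta)$ be the following statement. For every level $i\ge j$ and each of the pairs
$$(\sigma,\kappa)=(U_{i1}^{-1},U_{i2}^{-1}),\quad(U_{i2}^{-1},U_{i3}^{-1}),\quad(U_{i1}^{-1},*),\tag{4.3}$$
there is a causal $E$ with $\|E\|\le\eta$ such that
$$\Gamma=\big(\Pi_\kappa-E(I-\Pi_{\bar\sigma})\big)S_\sigma\quad\text{has delay }p.\tag{4.4}$$
Informally, it takes $p$ rounds to learn the action of $\sigma$ on a new vector of type $\kappa$.

The statement $H(1,1,0)$ holds. For the first two pairs, a word applies $\sigma$ before $\kappa$. So a source for $\sigma$ created in round $n$ involves no vector of type $\kappa$ from that round. For the third pair, $b\in V_0$ and $S_\sigma b=0$.

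The next lemma lets us spend one level either to double the delay or to square the error.

**Lemma 4.3** *There are absolute constants $\eta_0>0$ and $C_0\ge1$ such that, if $\sqrt\delta\le\eta\le\eta_0$ and $1\le j<L$, then $H(j,p,\eta)$ implies both $H(j+1,2p,C_0\eta)$ and $H(j+1,p,C_0\eta^2)$.*

PROOF. Let $(p',\eta')$ be either $(2p,\eta)$ or $(p,\eta^2)$.

*The outputs of $P_i$ and $W_i$ are pure.* Fix $i\ge j$, and write $\sigma_r=U_{ir}$. Consider the rounds whose word starts by applying $P_i$. Let $y_0$ be the chosen vector, let $y_r=\sigma_ry_{r-1}$, and write $y_r=\alpha_r+S_{\bar\sigma_r}\beta_r$ as in (4.2).

For $r=1,2$, let $E_r$ and $\Gamma_r$ come from (4.4) for the pair $(\bar\sigma_r,\bar\sigma_{r+1})$. Then $\|\Gamma_r\|\le C$, and
$$\Pi_{\bar\sigma_{r+1}}y_r=\Gamma_r\beta_r+E_r(I-\Pi_{\sigma_r})S_{\bar\sigma_r}\beta_r=\Gamma_r\beta_r+E_r(I-\Pi_{\sigma_r})y_r.\tag{4.5}$$
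For $r=1$ this gives $\Pi_{\bar\sigma_2}y_1\equiv_pO(\eta)y_1$. By Lemma 4.2,
$$\beta_2\equiv_pO(\eta)y_2.\tag{4.6}$$

Now take $r=2$. Since $\Gamma_2$ has delay $p$, (4.6) gives $\Gamma_2\beta_2\equiv_{2p}O(\eta)y_2$. The last expression in (4.5) then shows
$$\Pi_{\bar\sigma_3}y_2\equiv_{2p}O(\eta)y_2.$$
On the other hand $\Gamma_2\beta_2\equiv_p0$. The middle expression in (4.5), together with (4.6), shows
$$\Pi_{\bar\sigma_3}y_2\equiv_pO(\eta)\beta_2\equiv_pO(\eta^2)y_2.$$
By Lemma 4.2, the outputs of $P_i$ are $(U_{i3},p',\eta')$-pure for either choice of $(p',\eta')$. Three more applications of that lemma show that the outputs of $W_i$ are $(U_{i3}^{-1},p',\eta')$-pure.

*One relation holds for all inputs of an inverse letter.* Now let $i\ge j+1$ and $\sigma=U_{i1}^{-1}$. In any round, an input of $\sigma$ is an output of $P_i$, $W_{i-1}$ or $W_{i+1}$. These classes are pure, with distinct types in
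$$\Lambda=\{U_{i3},\,U_{i-1,3}^{-1},\,U_{i+1,3}^{-1}\}.$$
The last type is omitted if $i=L$.

For the class of type $\lambda\in\Lambda$, solving the purity relation for $y$ gives $y\equiv_{p'}(I+E_\lambda)\Pi_\lambda y$ with $E_\lambda=O(\eta')$. Put $F=\sum_{\lambda\in\Lambda}E_\lambda\Pi_\lambda$. Then $y\equiv_{p'}(I+F)\Pi_\lambda y$, and hence
$$(I-\Pi_\Lambda)(I+F)^{-1}y\equiv_{p'}0.$$
This relation no longer depends on the class. It gives $(I-\Pi_\Lambda)y\equiv_{p'}O(\eta')y$. Solving once more, we obtain a single $E'=O(\eta')$ such that
$$(I-\Pi_\Lambda)y\equiv_{p'}E'\Pi_\Lambda y\quad\text{for the inputs of }\sigma\text{ in all rounds}.\tag{4.7}$$

Since $\bar\sigma\notin\Lambda$, Lemma 4.2 shows that the outputs of $U_{i1}^{-1}$ in all rounds form one $(U_{i1}^{-1},p',\eta')$-pure class. These are exactly the inputs of $U_{i2}^{-1}$. So (4.7) also holds for $\sigma=U_{i2}^{-1}$, with $\Lambda=\{U_{i1}^{-1}\}$ and another $E'$.

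*From inputs to sources.* Let $(\sigma,\kappa)$ be a pair in (4.3) with $i\ge j+1$, and take $\Lambda,E'$ from (4.7). Neither $\kappa$ nor $\bar\sigma$ lies in $\Lambda$, and $\kappa\neq\bar\sigma$. The causal operator
$$F'=\Pi_\kappa-\Pi_\kappa E'\Pi_\Lambda$$
therefore annihilates the vectors of type $\bar\sigma$. By (4.7), it sends an input of $\sigma$ from round $n$ into $V_{n-p'}$. By causality, it sends inputs from the preparation into $V_{-1}$.

By (3.2) and induction, each source for $\sigma$ is a linear combination of vectors of type $\bar\sigma$ and of inputs of $\sigma$ that occurred no later. The inclusions above are exact, so the size of the coefficients is irrelevant. Hence $F'S_\sigma$ has delay $p'$. Since $\Pi_\Lambda=\Pi_\Lambda(I-\Pi_{\bar\sigma})$, this is (4.4) with $E=\Pi_\kappa E'\Pi_\Lambda$.

Each $E$ was built by a bounded number of operations, so the constants are absolute. □

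PROOF OF THEOREM 1.3. Fix an absolute $\eta\le1/100$ with $C_0\eta\le\eta_0$ and $C_0^3\eta\le1$, and let $\delta=\eta^2$. Suppose $\|G-I\|\le\delta$. Lemma 4.3 gives
$$H(j,p,\eta)\Rightarrow H(j+1,2p,C_0\eta)\Rightarrow H(j+2,2p,C_0^3\eta^2)\Rightarrow H(j+2,2p,\eta).$$
Starting from $H(1,1,\eta)$, we reach $H(L,2^{m+1},\eta)$.

Take $\sigma=U_{L1}^{-1}$ and $\kappa=*$ in (4.4). There are fewer than $2^{m+1}$ rounds, so $\Gamma V\subset V_{-1}$ and $\Pi_*\Gamma=0$. Thus $\|\Pi_*v\|\le4\eta\|v\|$ on the range of $S_\sigma$. By (3.2), the same bound holds on all of $\mathcal D_\sigma$. For a unit vector $v\in\mathcal D_\sigma$ we get
$$|\langle b,v\rangle|\le\|\Pi_*v\|+2\delta\le1/10.$$

So the projection of $b$ onto $\mathcal D_\sigma$ has norm at most $1/10$. Condition on the run. Then $u=\sigma b$ is the sum of a known vector of norm at most $1/10$ and a vector that is uniform on a centered sphere of radius at most 1, in a subspace of dimension at least $d/2$.

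If the output $\hat u$ is within $1/2$ of $u$, then $\langle u,\hat u/\|\hat u\|\rangle\ge\sqrt3/2$. The random part must contribute at least $3/4$, which has probability at most $e^{-d/8}$. With Lemma 3.2, the total success probability is at most
$$e^{-d/8}+2\cdot9^{61c_0d}e^{-\delta^2d/128}.$$
Since $c_0d\ge2$, this is at most $e^{-c_0d}$ when $c_0$ is small enough. □

## 5 Complexity analysis

We now build a manifold that cannot be followed without solving many of these systems in succession.

Let $d=\lfloor(N-1)/2\rfloor$. Fix integers $m,S\ge1$ such that $k=2^m$ satisfies $2k\le c_0d$. For $1\le i\le S$, draw independently:

- a path $Q_i$ from Theorem 1.3, with $m+1$ in place of $m$;
- vectors $u_{i1},\dots,u_{im}$, each uniform on the unit sphere of $\mathbb R^d\times\{0\}$;
- a uniform sign vector $\xi_i\in\{\pm1\}^6\times\{0\}$.

We regard these as living in $\mathbb R^{N-1}$, adding a diagonal entry 1 to $Q_i$ if necessary.

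Define $Q(t)$ and a center $\gamma(t)$ for $t\ge0$, starting from $Q=I$ and $\gamma=0$. There are $S$ consecutive *stages*, each of length $O(m)$. Stage $i$ has three phases.

1. $Q$ runs through $Q_i$ while $\gamma$ rests.
2. $Q$ rests at $Q_i(\tau)$ while $\gamma$ moves in turn by $2u_{i1},\dots,2u_{im}$. The disjoint time intervals of these $m$ displacements are called *gates*.
3. $Q$ runs back to $I$, and then $\gamma$ moves by $2\xi_i$.

Each displacement is along a segment, with a fixed smooth time profile that is constant near its ends and has $\|\gamma'\|,\|\gamma''\|\le1/10$. After the last stage ends at time $t_*$, both $Q$ and $\gamma$ are constant. We call this final part stage $S+1$. Extend $Q$ and $\gamma$ evenly to $t<0$. The position of a point relative to stages and gates is always read from $|t|$.

For $x=(t,w,y)\in\mathbb R\times\mathbb R^K\times\mathbb R^{N-1}$, put
$$z=Q(t)(y-\gamma(t)),\qquad\varphi=\tfrac12\big(\|w\|^2+(|t|-t_*)_+^3-1\big).$$
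Let $\chi(z)\in[0,1]$ be a fixed smooth function, equal to 1 for $\|z\|\le1/2$ and to 0 for $\|z\|\ge1$. Define
$$g(x)=\big(\chi(z)z,\ \chi(z)\varphi+1-\chi(z)\big)\in\mathbb R^N.\tag{5.1}$$
Outside the *tube* $\|y-\gamma(t)\|\le1$, the map $g$ is the constant $(0,1)$. We call the answer to a call there *blank*.

The zero set is $\{z=0,\ \varphi=0\}$. It is a graph over the boundary of a convex body in $\mathbb R^{K+1}$, so it is diffeomorphic to a sphere. We start at $x_0=(0,w_0,0)$ for a fixed unit vector $w_0$. The Jacobian there is not random.

On $\mathcal M$ we have $\|\nabla\varphi\|^2=1-a^3+\frac94a^4$ with $a=(|t|-t_*)_+\in[0,1]$. So $\|\nabla\varphi\|\in[0.99,1.5]$. The Jacobian
$$\nabla g=\begin{pmatrix}-Q\gamma'&0&Q\\ \varphi_t&w^T&0\end{pmatrix}$$
therefore has singular values in $[0.89,1.6]$ on $\mathcal M$. Within distance $1/4$ of $\mathcal M$ we have $g=(z,\varphi)$, whose second derivative is bounded by an absolute constant. Hence the dilated map $\mu g(x/\mu)$ satisfies AS1 and AS2 for a large absolute $\mu$. Dilation does not affect the number of calls, so we first work with (5.1).

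**Proposition 5.1** *Suppose a randomized algorithm makes at most $Sk/8-1$ calls to (5.1), including at most $S/8$ Jacobian calls and at most $Sm/8$ adjoint calls. Then it outputs a point of the tube beyond the last gate with probability at most $18k^2e^{-c_0d/3}$.*

PROOF. Fix the algorithm's random choices, and count the output as one more evaluation. Call a run *successful* if the output is as stated.

Let $n_i$ be the number of calls in stage $i$. Stage $i\le S$ is *cheap* if it contains no Jacobian call and
$$\sum_{r\ge1}r^{-2}n_{i+r-1}<k.\tag{5.2}$$
Summed over $i$, the left sides total at most $2\cdot Sk/8$. So at most $S/4+S/8$ stages are not cheap.

Consider a gate in a successful run. Let $T^-$ be the index of the first call in the tube that lies in or beyond the gate. Let $T^+$ be the index of the first call in the tube that lies beyond it. The intervals $[T^-,T^+)$ of different gates are disjoint. The gate is *cheap* if its stage is cheap and no adjoint call has its index in $[T^-,T^+)$.

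In a successful run, at least half of the $Sm$ gates are cheap. It thus suffices to prove, for each fixed gate, that
$$\mathbb P(\text{the run succeeds and the gate is cheap})\le9k^2e^{-c_0d/3}.\tag{5.3}$$

Let the gate lie in stage $i$ and have displacement $2u$. For $1\le j\le k$, define a *modified run* by the following rules.

- Calls before the gate are answered truthfully, and calls beyond it are answered blank.
- The first $j-1$ calls in the gate are answered blank, and later ones truthfully.
- If a call would make stage $i$ not cheap, it is discarded and the run stops.
- From the $j$-th call in the gate onward, an adjoint call anywhere is recorded but not answered, and the run stops.

Suppose the true run succeeds and the gate is cheap. If $T^-<T^+$, let $j$ be the rank of call $T^-$ among the calls in the gate. Otherwise let $j=k$. This modified run agrees with the true run up to the choice of call $T^+$. In particular, it makes a call in the tube beyond the gate, which we call a *hit*. We bound the probability of a hit for each fixed $j$.

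Condition on all random data except $Q_i$ and $u$. The modified run can then be simulated by an algorithm of the kind in Theorem 1.3, as follows.

Before the gate, $\gamma$ is known. By the chain rule, an evaluation there in stage $i$, with its directional derivative, takes two products. An adjoint call takes one product and one transposed product. Inside the gate,
$$z=Q_i(\tau)(y-\gamma_0)-2\psi(t)b,\qquad b=Q_i(\tau)u,$$
where the initial center $\gamma_0$ and the profile $\psi$ are known. An evaluation there again takes two products. The vector $b$ is first needed at the $j$-th call in the gate, and no transposed product is made from then on. Calls in other stages take no products. In all there are fewer than $2k=2^{m+1}$ products of either kind.

Put $r_0=e^{c_0d/3}$. A call beyond the gate, in stage $i+r-1$, is *near* if $r\le r_0$ and *far* otherwise.

By (5.2) there are fewer than $kr_0^2$ near calls. Beyond the gate, the function $\gamma(t)-2u$ is known under our conditioning. If a call at $(t,w,y)$ is a hit, the known vector $\frac12\big(y-(\gamma(t)-2u)\big)$ is within $1/2$ of $u$. Apply Theorem 1.3 to the first near call, the second, and so on. The probability of a near hit is at most $kr_0^2e^{-c_0d}$.

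For the far calls, condition instead on all random data except $\xi_i,\dots,\xi_S$. This determines the modified run. For a call in stage $i+r-1$, given the later sign vectors, at most one value of $\xi_i+\dots+\xi_{i+r-2}$ produces a hit. A sum of $r-1$ random signs takes any one value with probability at most $(r-1)^{-1/2}$. There are six independent coordinates, so the call is a hit with probability at most
$$(r-1)^{-3}\le8r^{-2}/r_0.$$
By (5.2), the probability of a far hit is at most $8k/r_0$.

The two bounds add up to $9ke^{-c_0d/3}$. Summing over $j$ proves (5.3). □

PROOF OF THEOREMS 1.1(a) AND 1.2(a). There is an absolute $C_1$ such that, after dilation, $|t|\le C_1Sm$ on $\mathcal M$, and $\mathcal M$ has length at most $C_1Sm$ when $K=1$. Given $\ell\ge C(J+1)$, choose
$$m=\left\lfloor\min\left\{\frac{\ell}{16C_1(J+1)},\ \log_2\frac{c_0d}2\right\}\right\rfloor,\qquad S=\left\lfloor\frac\ell{C_1m}\right\rfloor.$$
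Then $m\ge1$, $S\ge16(J+1)$, and $\ell/2\le C_1Sm\le\ell$. For small $c$ we have $c\ell\le Sm/32$ and
$$c\,\ell\min\{e^{c\ell/(J+1)},N/\log N\}\le\frac\ell{32C_1}\cdot\frac{2^m}m\le\frac{Sk}{16}.$$
Also $J+1\le Sk/32$. So the budgets in Theorem 1.1(a) meet the hypotheses of Proposition 5.1. Since $k\le N$ and $N$ is large, the probability in that proposition is at most $e^{-cN}$.

An algorithm that traces length $\ell$ traces all of $\mathcal M$. Its output point with the largest $|t|$ then lies in the tube beyond the last gate. Its success probability, averaged over the random $g$, is thus at most $e^{-cN}$. The same bound therefore holds for some fixed $g$. This proves Theorem 1.1(a).

For Theorem 1.2(a), take $\ell=1/(2\varepsilon)$ and $f=2\varepsilon t$ in the dilated coordinates. Then AS3 holds. At a point of $\mathcal M$ with $|t|\le\mu t_*$, the vector $(1,0,\gamma')$ is tangent and has norm less than 2. The tangential gradient of $f$ there has norm greater than $\varepsilon$. So every $\varepsilon$-solution lies in the tube beyond the last gate, and Proposition 5.1 applies again. □

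## 6 Discussion

Following a well conditioned implicit curve over a long distance costs $\Theta(N/\log N)$ evaluations per unit length in the worst case. This applies to simplicial, quasi-Newton, Krylov and random subspace methods alike. None of them can gain more than a logarithmic factor over recomputing a difference Jacobian at every step. Theorem 1.1 also measures the value of derivative information. One exact Jacobian remains useful over a length of order $\log N$, and adjoint calls change the order of the cost only when there are a constant number of them per unit length.

These are worst-case statements in exact arithmetic, and we have not tried to make the constants practical. They do not exclude savings for sparse, symmetric or otherwise structured Jacobians.

For optimization we have matched the bounds only when $K/\varepsilon\le N^{1-\theta}$ and $\varepsilon\le1/(C\log N)$. We have not shown that the term $K/\varepsilon^2$ in Theorem 1.2(b) is necessary; see [17] for lower bounds in the unconstrained case. The exact order when $K/\varepsilon$ is close to $N$, or larger, is not determined here.

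## References

[1] E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[2] E. L. Allgower and P. H. Schmidt. An algorithm for piecewise-linear approximation of an implicitly defined manifold. *SIAM Journal on Numerical Analysis*, 22:322–346, 1985.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71, 2024.

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[5] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning*, 2023.

[6] D. W. Dreisigmeyer. A simplicial continuation direct search method. Report LA-UR-07-2755, Los Alamos National Laboratory, 2007.

[7] K. Georg. On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations. *SIAM Journal on Scientific and Statistical Computing*, 2:35–50, 1981.

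[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

[9] D. A. Knoll and D. E. Keyes. Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *Journal of Computational Physics*, 193:357–397, 2004.

[10] V. Kungurtsev, F. Rinaldi, and D. Zeffiro. Retraction based direct search methods for derivative free Riemannian optimization. arXiv:2202.11052, 2022.

[11] R. M. Lewis and V. Torczon. A globally convergent augmented Lagrangian pattern search algorithm for optimization with general constraints and simple bounds. *SIAM Journal on Optimization*, 12:1075–1089, 2002.

[12] S. Na. Derivative-free sequential quadratic programming for equality-constrained stochastic optimization. arXiv:2510.22458, 2025.

[13] G. Schulz. Iterative Berechnung der reziproken Matrix. *Zeitschrift für Angewandte Mathematik und Mechanik*, 13:57–59, 1933.

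[14] T. Taminiau, E. Massart, and G. N. Grapiglia. Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751, 2026.

[15] S. Ulm. On iterative methods with successive approximation of the inverse operator (in Russian). *Izv. Akad. Nauk Est. SSR*, 16:403–411, 1967.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[18] R. Zhang and G. Zardini. Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202, 2026.
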